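\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\begin{frontmatter}
\title{Near-cubic convergence estimates for Gaussian adaptation on convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaussian adaptation uses rank-one covariance updates to seek the Gaussian of largest entropy that gives a prescribed probability $p$, the yield, to a set $K\subset\bR^d$.
For every convex body $K$, we prove that the moment equations behind the method have exactly one solution, which is the optimum.
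To do so, we extend the Gaussian (B)-theorem to nonsymmetric bodies by maximizing over translations.
We then analyze the stochastic algorithm, started with its mean in $K$ and yield at least $p$.
The learning rates are $1/d$ and $1/d^2$, divided by large fixed powers of a parameter $N\ge C_p\log(d\kappa)$, where $\kappa$ bounds the radius of $K$ in the initial metric.
With probability at least $1-e^{-N}$, from iteration $N^{O(1)}d^3$ to iteration $e^N$, the yield is at least $p-1/N$, the entropy per coordinate is within $1/N$ of the optimum, and the covariance matrix rounds $K$ with ratio $O_p(N^3d)$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Given a positive definite $d\times d$ matrix $\Sigma$, a vector $u$ and a rate $\eta>0$, consider the relative rank-one perturbation
\begin{equation}\label{eq:P1}\tag{$P_1$}
\Sigma+\eta\,\Sigma^{1/2}uu^T\Sigma^{1/2}.
\end{equation}
Gissler, Auger and Hansen \cite{GAH} estimated the eigenvectors of such matrices for ill-conditioned $\Sigma$. Their purpose was to control the condition number when the update is iterated with Gaussian vectors that have passed a selection. The oldest algorithm of this kind that they cite is the \emph{Gaussian adaptation} of Kjellstr\"om and Tax\'en \cite{KT}. We determine what this algorithm learns on a convex set, and how fast.

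Let $K\subset\bR^d$ be a convex body, let $\bB$ be the Euclidean unit ball, and let $\gamma_{m,\Sigma}$ be the Gaussian measure with mean $m$ and covariance $\Sigma\succ0$. Its \emph{yield} is $P(m,\Sigma)=\gamma_{m,\Sigma}(K)$. Up to an additive constant, its entropy per coordinate is $\rho(\Sigma)=\frac1{2d}\log\det\Sigma$. For $p\in(0,1)$, the design centering problem is
\begin{equation}\label{eq:D}\tag{$D$}
\text{maximize }\rho(\Sigma)\quad\text{subject to}\quad P(m,\Sigma)\ge p .
\end{equation}
Gaussian adaptation rests on the following necessary conditions for optimality, where $X\sim\gamma_{m,\Sigma}$:
\begin{equation}\label{eq:M}\tag{$M$}
P(m,\Sigma)=p,\qquad \E[X\mid X\in K]=m,\qquad \Cov[X\mid X\in K]\text{ is a multiple of }\Sigma .
\end{equation}
At iteration $t$ it draws a new standard Gaussian vector $u_t$ and makes one membership query. It sets $a_t=1$ if $m_t+\Sigma_t^{1/2}u_t\in K$ and $a_t=0$ otherwise. Then
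\begin{equation}\label{eq:GA}\tag{$GA$}
m_{t+1}=m_t+\alpha a_t\Sigma_t^{1/2}u_t,\qquad
\Sigma_{t+1}=e^{2\eta(a_t-p)}\,\frac{\Sigma_t+\eta a_t\Sigma_t^{1/2}u_tu_t^T\Sigma_t^{1/2}}{(1+\eta a_t|u_t|^2)^{1/d}} .
\end{equation}
Thus \eqref{eq:P1} is applied at constant determinant, and the Gaussian is expanded after a success and contracted after a failure. Up to second-order changes in the rates, this is the recursion described in \cite{MS}. In practice $\alpha$ is of order $1/d$ and $\eta$ of order $(\log d)/d^2$. See \cite{AMS} for variants and applications.

We are not aware of a convergence proof for \eqref{eq:GA}. Recent results for its rank-based relatives concern quadratic objectives and local minima \cite{Gi,KA}, and in \cite{KA} convergence of the mean is conditional on a bound for the condition number. For \eqref{eq:GA} there is also a static difficulty, since it is not evident that \eqref{eq:M} is sufficient for optimality. If $K=-K$, the (B)-theorem of Cordero-Erausquelin, Fradelizi and Maurey \cite{CFM} states that $t\mapsto\log P(0,e^{tA})$ is concave for every symmetric matrix $A$. The optimum is then Bobkov's position \cite{Bo}, whose uniqueness was proved in \cite{HLRV}. Without symmetry this concavity is false \cite{NT}. We show that maximizing over the mean restores it (Proposition~\ref{p:B}), and obtain the following.

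\begin{theorem}\label{th:static}
For every convex body $K$ and every $p\in(0,1)$, problem \eqref{eq:D} has a unique solution $(m_*,\Sigma_*)$, and this is the only solution of \eqref{eq:M}.
\end{theorem}

For example, if $K$ is a simplex, uniqueness and affine invariance force $m_*$ to be its centroid and $\Sigma_*$ to be a multiple of its inertia matrix. Our main result is that the algorithm reaches the optimal value and stays near it, uniformly over all convex bodies.

\begin{theorem}\label{th:main}
For every $p\in(0,1)$ there is a constant $C_p$ with the following property. Let $d\ge2$ and $\kappa\ge1$, let $K\subset\bR^d$ be a convex body, and suppose that
\[
m_0\in K,\qquad P(m_0,\Sigma_0)\ge p,\qquad K\subset m_0+\kappa\,\Sigma_0^{1/2}\bB .
\]
Take an integer $N\ge C_p\log(d\kappa)$ and run \eqref{eq:GA} with $\alpha=N^{-50}/d$ and $\eta=N^{-80}/d^2$. With probability at least $1-e^{-N}$, the following hold for all $t$ with $N^{85}d^3\le t\le e^N$.
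\begin{enumerate}
\item[(i)] $P(m_t,\Sigma_t)\ge p-1/N$ and $|\rho(\Sigma_t)-\rho(\Sigma_*)|\le1/N$.
\item[(ii)] The body $\Sigma_t^{-1/2}K$ contains a ball of radius $p/2$ and has diameter at most $C_pN^3d$.
\item[(iii)] The eigenvalues of $\Sigma_*^{-1}\Sigma_t$ lie between $(C_pN^6d^2)^{-1}$ and $C_pN^6d^2$.
\end{enumerate}
\end{theorem}

If $K\supset m_0+r\bB$, the choice $\Sigma_0=(1-p)r^2I/d$ has yield at least $p$. For fixed $p$ and fixed accuracy, the number of queries is therefore $d^3$ times a power of the logarithm of the dimension and the aspect ratio. The learning rates depend on $d$ as the practical ones do, up to such factors. The powers of $N$ are not optimized, and the theorem does not cover the numerical settings used in practice.

By (i), Theorem~\ref{th:static} and compactness, the iterates in the stated time range tend to $(m_*,\Sigma_*)$ in probability as $N\to\infty$. By (ii), they round $K$ with a ratio that is best possible up to logarithms, since a simplex requires ratio $d$. For comparison, the algorithm of \cite{JLLV} uses $\tilde O(d^{3.5})$ membership queries to reach near-isotropic position, which is a stronger form of rounding.

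Section~\ref{s:static} contains the inequalities for the yield and the proof of Theorem~\ref{th:static}. Section~\ref{s:dyn} proves Theorem~\ref{th:main} and shows that the power $d^3$ cannot be lowered at these learning rates. We do not use the eigenvector estimates of \cite{GAH}. The conditioning is controlled through the distances from $m_t$ to points of $K$ in the moving metric, a device familiar from second-order online learning, see e.g.\ \cite{LG}.

\section{Bounds on the yield}\label{s:static}

By an affine change of coordinates, it suffices to compare other Gaussians with $\gamma=\gamma_{0,I}$. Write
\[
P=\gamma(K),\qquad g=\int_Kx\,d\gamma,\qquad b=g/P,\qquad G=\int_K(I-xx^T)\,d\gamma,\qquad\tau=\tr G .
\]
The gradient of $(z,A)\mapsto P(z,e^A)$ at the origin is $(g,-G/2)$. We denote the operator norm by $\|\cdot\|$, and the Frobenius norm and inner product by $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$.

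The first lemma combines the $L^2$ method of \cite{CFM}, see also \cite{Ha}, with an inequality of Klartag \cite{Kl}.

\begin{lemma}\label{l:var}
Let $X$ have law $\gamma_{m,I}$ conditioned on a convex body, and let $Y=X-\E X$. Then $\Cov X\prec I$. Moreover, there is $\theta<1/2$ such that, for all vectors $v$ and symmetric matrices $A$,
\[
\Var\big(v\cdot Y+\tfrac12Y^TAY\big)\le|v|^2+\theta\,\E|AY|^2 .
\]
\end{lemma}

\begin{proof}
By Pr\'ekopa's theorem, the marginal of $X$ in a unit direction has a density $f(s)=e^{-s^2/2-U(s)}$ on a bounded interval $(s_0,s_1)$, with $U$ convex. If $\bar s$ is its mean, integration by parts shows that one minus its variance equals
\[
\int(s-\bar s)U'(s)f(s)\,ds+\big[(s-\bar s)f(s)\big]_{s_0}^{s_1}.
\]
Both terms are nonnegative. The first vanishes only if $U$ is affine, and then the second is positive. Hence $\Cov X\prec I$.

Now let $\mu=e^{-U}dx$ be a probability measure on $\bR^d$ with $U$ smooth and $\nabla^2U\succeq I$. Put $L=\Delta-\nabla U\cdot\nabla$ and $k=\|\Cov\mu\|^{1/2}$. The improved Lichnerowicz inequality \cite{Kl} states that $\Var_\mu f\le k\,\E_\mu|\nabla f|^2$. For smooth compactly supported $f$, Bochner's formula and this inequality, applied to the partial derivatives of $f$, give
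\[
\E_\mu(Lf)^2\ge\E_\mu\|\nabla^2f\|_F^2+\E_\mu|\nabla f|^2\ge(1+1/k)\,\E_\mu|\nabla f-\E_\mu\nabla f|^2+|\E_\mu\nabla f|^2 .
\]
The functions $Lf$ are dense among the mean-zero functions of $L^2(\mu)$ \cite{CFM}. So every quadratic polynomial $h$ satisfies
\[
\Var_\mu h=\sup_f\big(2\,\E_\mu\nabla h\cdot\nabla f-\E_\mu(Lf)^2\big)\le|\E_\mu\nabla h|^2+\frac k{1+k}\,\E_\mu|\nabla h-\E_\mu\nabla h|^2 .
\]
This involves only moments of order at most four. It therefore passes to the law of $X$ when the indicator of the body is approximated by smooth positive log-concave functions bounded by one. In the limit $k<1$.
\end{proof}

\begin{proposition}\label{p:B}
For every convex body $K$ and every symmetric $A\ne0$, the function $t\mapsto\max_m\log P(m,e^{tA})$ is strictly concave. Moreover, for all $z\in\bR^d$ and all symmetric $A$,
\begin{equation}\label{eq:B}
P\log\frac{P(z,e^A)}P\le g\cdot z-\frac12\langle G,A\rangle+\frac1{2P}\,g^T(e^A-I-A)g ,
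\end{equation}
with equality only if $(z,A)=(0,0)$.
\end{proposition}

\begin{proof}
Fix $h\in\bR^d$ and let $\psi(t,m)=\log\int_Ke^{-h\cdot x}\,d\gamma_{m,e^{tA}}(x)$. Let $X$ have the law obtained by normalizing the measure in this integral, and let $Y=e^{-tA/2}(X-m)$. Then $Y$ is a Gaussian vector with identity covariance conditioned on a convex body.

By Lemma~\ref{l:var}, the Hessian of $\psi(t,\cdot)$, namely $e^{-tA/2}(\Cov Y-I)e^{-tA/2}$, is negative definite. Also $\psi(t,m)\to-\infty$ as $|m|\to\infty$. So there is a unique maximizer $m(t)$. It is smooth in $t$ and is characterized by $\E Y=0$.

Move from $(t,m(t))$ by $s$ times $(1,m'(t))$, and put $v=e^{-tA/2}m'(t)$. Up to an affine function of $s$ that does not involve $Y$, the Gaussian log-density becomes $-\frac12(Y-sv)^Te^{-sA}(Y-sv)$. As $\nabla_m\psi=0$ and $\E Y=0$ at $m(t)$, Lemma~\ref{l:var} gives
\[
\frac{d^2}{dt^2}\psi(t,m(t))=\Var\big(v\cdot Y+\tfrac12Y^TAY\big)-|v|^2-\tfrac12\E|AY|^2<0
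\qquad\text{if }A\neq0 .
\]
The case $h=0$ is the first assertion.

For the second, take $h=b$. The measure $e^{-b\cdot x}d\gamma_{b,I}$ is proportional to $\gamma$, so $m(0)=b$. The derivative of $\psi(t,m(t))$ at $0$ is $\frac12\langle\Cov Y-I,A\rangle=-\frac12\langle G/P+bb^T,A\rangle$. Completing squares,
\[
\psi(0,b)=\log P-\tfrac12|b|^2,\qquad\psi(1,z+e^Ab)=\log P(z,e^A)-b\cdot z-\tfrac12b^Te^Ab .
\]
A concave function lies below its tangent, and this gives \eqref{eq:B}. Strictness follows from strict concavity in $t$ if $A\ne0$, and from strict concavity in $m$ if $A=0$.
\end{proof}

\begin{lemma}\label{l:geo}
For every convex body $K$ the following hold.
\begin{enumerate}
\item[(a)] $|g|\le1$, $\|G\|_F\le\sqrt2$, $G\succeq-gg^T/P$, $K\supset b+P\bB$, and $\tau+|g|^2/P\ge P^2(1-P)/2$.
\item[(b)] If $z,z'\in K$, $v=z-z'$ and $N>0$, then $\tau+g\cdot z\ge0$ and
\[
v^TGv\le N|v|\,(2\tau+g\cdot z+g\cdot z')+2|v|^2e^{-N^2/2}.
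\]
\item[(c)] If $0\prec\Gamma\preceq I$, then $P((I-\Gamma)b,\Gamma)\ge P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first two bounds are Bessel's inequality for Hermite polynomials. The third follows from Lemma~\ref{l:var}. The one-dimensional marginals of $\gamma$ conditioned on $K$ have densities at most $1/(P\sqrt{2\pi})$. So their means are at distance at least $P\sqrt{2\pi}/2\ge P$ from the ends of their supports, and $K\supset b+P\bB$. Consequently $b+(1+s)(K-b)\supset K+sP\bB$ for $s>0$. The Gaussian measure of the left side has derivative $\tau+|g|^2/P$ at $s=0$. By Gaussian isoperimetry, this is at least $P\sqrt{2/\pi}\min\{P,1-P\}$.

(b) Let $\mathbf n$ be the outer normal, and let $\gamma_\partial$ be the surface measure of $\partial K$ weighted by the Gaussian density. The divergence theorem gives
\[
\tau+g\cdot z=\int\mathbf n\cdot(x-z)\,d\gamma_\partial,\qquad v^TGv=\int(\mathbf n\cdot v)(x\cdot v)\,d\gamma_\partial .
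\]
The first integrand is nonnegative, and $|\mathbf n\cdot v|\le\mathbf n\cdot(x-z)+\mathbf n\cdot(x-z')$. Put $s=x\cdot v/|v|$ and $f(s)=\operatorname{sign}(s)(|s|-N)_+$, and split $s=(s-f(s))+f(s)$ in the second integral. The first part contributes at most $N|v|(2\tau+g\cdot z+g\cdot z')$. By the divergence theorem, the other part contributes
\[
|v|^2\int_K\big(f'(s)-sf(s)\big)\,d\gamma\le|v|^2\gamma(|s|>N)\le2|v|^2e^{-N^2/2}.
\]

(c) The function $F=P(\cdot,\Gamma)$ is log-concave. For a centered Gaussian $Y$ with covariance $I-\Gamma$, we have $\E F(Y)=P$ and $\E[YF(Y)]=(I-\Gamma)g$. Two applications of Jensen's inequality give
$\log F((I-\Gamma)b)\ge\E[F(Y)\log F(Y)]/P\ge\log P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:static}]
The constraint in \eqref{eq:D} is feasible and bounds both $m$ and $\Sigma$, so a maximizer exists. It has yield exactly $p$, and no Gaussian with the same determinant has a larger yield, since otherwise we could enlarge the covariance. Hence it satisfies \eqref{eq:M}.

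Conversely, let $(m_*,\Sigma_*)$ satisfy \eqref{eq:M}, and choose coordinates in which it is $(0,I)$. Then $g=0$ and $G=(\tau_*/d)I$, where $\tau_*\ge p^2(1-p)/2$ by Lemma~\ref{l:geo}(a). Inequality \eqref{eq:B} becomes
\begin{equation}\label{eq:opt}
p\log\big(P(m,\Sigma)/p\big)\le-\tau_*\big(\rho(\Sigma)-\rho(\Sigma_*)\big),
\end{equation}
with equality only at $(m_*,\Sigma_*)$. So every other feasible pair has smaller entropy.
\end{proof}

\section{Estimating the iterates of \eqref{eq:GA}}\label{s:dyn}

We work under the hypotheses of Theorem~\ref{th:main}. By affine invariance, assume $m_0=0$ and $\Sigma_0=I$. The constants $c>0$ and those in $O(\cdot)$ depend only on $p$. We take $C_p$ so large that $N$ exceeds any such constant and $e^N$ exceeds every power of $Nd\kappa$ that occurs. Put
\[
\lambda=N^{-10},\qquad R=d/\lambda^2,\qquad\ell_0=N^2d/\eta,\qquad\ell=N^4d/\eta .
\]
We shall use the following identities without comment:
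\[
\alpha d=\lambda^5,\qquad\eta d^2=\lambda^8,\qquad\alpha^2=\lambda^2\eta,\qquad\eta d=\lambda^3\alpha,\qquad\eta R=\lambda\alpha,\qquad\alpha\ell=N^4\lambda R^2 .
\]

Let $P_t,g_t,b_t,G_t,\tau_t$ be the quantities of Section~\ref{s:static} for the body $K_t=\Sigma_t^{-1/2}(K-m_t)$, and let $G_t^\circ=G_t-(\tau_t/d)I$. By convexity $m_t\in K$, so Lemma~\ref{l:geo} gives $0\le\tau_t\le\sqrt{2d}$. Write $\rho_t=\rho(\Sigma_t)$ and $\rho_*=\rho(\Sigma_*)$. Note that $\rho_{t+1}-\rho_t=\eta(a_t-p)$.

All times are integers in $[0,e^N]$. For an interval $[s,t]$, sums without limits run over $s\le j<t$, and we set
\[
n=t-s,\qquad D=D(s,t)=\sum(1+\tau_j).
\]
We call $[s,t]$ a \emph{window} if $D\le\ell$.

Let $\E_j$ denote expectation given $u_0,\dots,u_{j-1}$. An increment $\xi_j$, depending on $u_0,\dots,u_j$, has \emph{size} $\beta$ if $\E_j\exp(|\xi_j|/\beta)\le2$. For such increments, Bernstein's martingale inequality states that, with probability at least $1-2e^{-x}$,
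\begin{equation}\label{eq:Bern}
\Big|\sum(\xi_j-\E_j\xi_j)\Big|=O\big(\beta(\sqrt{nx}+x)\big).
\end{equation}
We apply \eqref{eq:Bern} to finitely many families of sums, each indexed by at most three times and possibly by $e^{O(dN)}$ test vectors. We take $x=O(N)$ without test vectors and $x=O(dN)$ with them. When the size bound needs a condition known at time $j$, the increment is multiplied by the indicator of that condition. By a union bound, all these inequalities hold together with probability at least $1-e^{-N}$. All statements below are made on this event.

\subsection{The yield}

\begin{lemma}\label{l:yield}
There is $p_-=p-O(Nλ)\le p$ such that $P_t\ge p_-$ for all $t$. On every interval $[s,t]$,
\begin{align}
\sum|g_j|^2&\le O(\lambda^3/d)\,(D+1/\eta),\label{eq:g}\\
\sum(P_j-p_-)&\le(\rho_t-\rho_s)/\eta+O(N\lambda D+\lambda^2/\eta),\label{eq:excess}\\
\sum\tau_j&\ge cD-O\big((\rho_t-\rho_s)_++\lambda^2\big)/\eta .\label{eq:tau}
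\end{align}
\end{lemma}

\begin{proof}
Fix $j$, omit this index, and let $F(v,H)=\gamma_{v,I+H}(K_j)$. For $\|H\|_F\le1/2$, the derivatives of $F$ of order at most four are $O(1)$ with respect to the norm $|v|+\|H\|_F$. Indeed, the derivatives of the log-density in a unit direction are quadratic polynomials with mean and variance $O(1)$, so each of their moments is $O(1)$. Using the heat equation $\nabla_HF=\frac12\nabla_v^2F$, we get
\[
F(v,H)=P+g\cdot v-\tfrac12\langle G,H+vv^T\rangle+\big\langle T,v\otimes(\tfrac12H+\tfrac16vv^T)\big\rangle+O(|v|^4+\|H\|_F^2).
\]
Here $T=\nabla_v^3F(0,0)$, and $\|T\|_F\le\sqrt6$ by Bessel's inequality. The expansion holds trivially if $|v|>1$ or $\|H\|_F>1/2$.

Now $P_{j+1}=F(\alpha au,H)$, where
\[
H=2\eta(a-p)I+\eta a\big(uu^T-|u|^2I/d\big)+H',
\]
with $\|H\|_F=O(\eta(d+|u|^2))$ and $\|H'\|_F=O(\eta^2(d+|u|^2)^2)$. We have $\E_j[auu^T]=PI-G$. The tensor $\E_j[au^{\otimes3}]$ is $T$ plus three permutations of $g\otimes I$, so its norm is $O(\sqrt d)$. The tensor $\E_j[a|u|^2u/d]\otimes I$ also has norm $O(\sqrt d)$. Hence
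\begin{align*}
\E_jP_{j+1}-P
&=\alpha|g|^2+\eta\tau(p-P)+\tfrac\eta2\|G^\circ\|_F^2-\tfrac{\alpha^2}2\big(P\tau-\|G\|_F^2\big)+O\big((\alpha\eta+\alpha^3)\sqrt d+(\alpha^4+\eta^2)d^2\big)\\
&\ge\alpha|g|^2+\eta\tau(p-P)-O\big(\lambda^2\eta(1+\tau)\big).
\end{align*}
Also $|P_{j+1}-P|\le\alpha|g\cdot u|+O(\alpha^2|u|^2+\|H\|_F)$, so this increment has size $O(\alpha)$. Since $\alpha\sqrt{nN}\le\lambda(\eta n+N)$, we obtain
\begin{equation}\label{eq:Y}
P_t-P_s\ge\sum\big(\alpha|g_j|^2+\eta\tau_j(p-P_j)\big)-O(\lambda\eta D+N\lambda).
\end{equation}

If $p/2\le P_j<p-N\lambda$, then Lemma~\ref{l:geo}(a) shows that the $j$-th summand is at least $cN\lambda\eta(1+\tau_j)$. This exceeds its share of the error $O(\lambda\eta D)$. Any summand is at least $-\eta\sqrt{2d}\ge-\lambda$. Argue by induction on $t$, and apply \eqref{eq:Y} from the last time $s\le t$ with $P_s\ge p-N\lambda$. This gives $P_t\ge p-O(N\lambda)\ge p/2$.

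Inequality \eqref{eq:g} follows from \eqref{eq:Y} and $P_t\le1$. For \eqref{eq:excess}, apply \eqref{eq:Bern} to $a_j$ and use $\sqrt{nN}\le\lambda n+N/\lambda$. Finally, $1-p_-=(1-P_j)+(P_j-p_-)$, and $1-P_j=O(\tau_j+|g_j|^2)$ by Lemma~\ref{l:geo}(a). Summing over $j$ and using \eqref{eq:g} and \eqref{eq:excess} gives \eqref{eq:tau}.
\end{proof}

Call a pair $(y,\Gamma)$ \emph{safe} if $y\in K$ and $P(y,\Gamma')\ge p_-$ whenever $0\prec\Gamma'\preceq\Gamma$. Put $z_j=z_j(y)=\Sigma_j^{-1/2}(y-m_j)$. If $(y,\Gamma)$ is safe and $\Sigma_j^{1/2}e^A\Sigma_j^{1/2}\preceq\Gamma$, then \eqref{eq:B} gives
\begin{equation}\label{eq:S}
\tfrac12\langle G_j,A\rangle\le g_j\cdot z_j+O(P_j-p_-)+O\big(\|e^A-I-A\|\,|g_j|^2\big).
\end{equation}
The optimum $(m_*,\Sigma_*)$ is safe by Lemma~\ref{l:geo}(c).

The trajectory supplies other safe pairs. By \eqref{eq:g} and $D\le3\sqrt d\,n$, any $\lceil\lambda/\eta\rceil$ consecutive times before the last one include a time $r$ with $|g_r|=O(\lambda)$. Call such a time \emph{quiet}. Then $K_r\supset(p/4)\bB$ by Lemma~\ref{l:geo}(a). By convexity, if $|v|\le|b_r|$ and $v+x\in K_r$, then $(1-4|b_r|/p)x\in K_r$. Together with Lemma~\ref{l:geo}(c), this shows that
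\begin{equation}\label{eq:quiet}
(m_r,e^{-2c_1\lambda}\Sigma_r)\text{ is safe for every quiet time }r,
\end{equation}
where $c_1$ depends only on $p$.

\subsection{The scale}

Write $\Sigma_t=e^{2\sigma_t}S_t$, where $S_t$ follows the update without normalization:
\[
S_0=I,\qquad S_{t+1}=\big(S_t+\eta a_tS_t^{1/2}u_tu_t^TS_t^{1/2}\big)/(1+\eta a_t).
\]
We show that, within a window, $S_t$ almost decreases and $\sigma_t$ almost increases.

\begin{lemma}\label{l:S}
In every window $[s,t]$ we have $S_t\preceq e^{O(\lambda)}S_s$ and
\begin{equation}\label{eq:sigma}
\sigma_t-\sigma_s=\rho_t-\rho_s+\frac\eta{2d}\sum\tau_j+O(\lambda^2).
\end{equation}
\end{lemma}

\begin{proof}
The increment of $\sigma_j-\rho_j$ is $\frac{a_j}2\big(\log(1+\eta)-\frac1d\log(1+\eta|u_j|^2)\big)$. It has size $O(\eta)$ and conditional mean $\eta\tau_j/(2d)+O(\eta^2d)$. This proves \eqref{eq:sigma}.

For $v\ne0$, let $q$ be the unit vector along $S_j^{1/2}v$. The increment of $\log v^TS_jv$ is $\log(1+\eta a_j(q\cdot u_j)^2)-\log(1+\eta a_j)$. It has size $O(\eta)$, and its conditional mean is at most $-\eta q^TG_jq+\eta^2\le O(\eta|g_j|^2+\eta^2)$. Let $S_s^{1/2}v$ range over a $\lambda$-net of the unit sphere with at most $(3/\lambda)^d$ points. By \eqref{eq:Bern} and \eqref{eq:g}, on this net,
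\[
\log v^TS_tv\le O(N^4\lambda^3+N^{5/2}\lambda^4).
\]
Passing from the net to the sphere costs a factor $(1-\lambda)^{-2}$.
\end{proof}

Fix a starting time $s$ and a point $y\in K$. For $j\ge s$, define
\[
\bar\sigma_j=\max_{s\le i\le j}\sigma_i,\qquad w_j=e^{2(\sigma_j-\bar\sigma_j)}\le1,\qquad Z_j=w_j|z_j|^2,\qquad
\xi_j=e^{2(\sigma_{j+1}-\sigma_j)}|z_{j+1}|^2-|z_j|^2 .
\]
Then $Z_{j+1}=e^{-2(\bar\sigma_{j+1}-\bar\sigma_j)}(Z_j+w_j\xi_j)$. As $\bar\sigma_j$ is nondecreasing,
\begin{equation}\label{eq:Z}
0\le Z_t\le|z_s|^2+\sum w_j\xi_j,\qquad
Z_t\le e^{-2(\sigma_t-\sigma_s)}|z_s|^2+\max_{s\le i\le t}\sum_{j=i}^{t-1}w_j\xi_j .
\end{equation}
The second bound follows by summation by parts.

\begin{lemma}\label{l:dist}
Let $[s,t]$ be a window with $|z_j|\le R$ for $s\le j<t$. For $s\le i\le t$,
\[
\sum_{j=i}^{t-1}w_j\xi_j\le-(2-N\lambda)\,\alpha\sum_{j=i}^{t-1}w_j\,g_j\cdot z_j+\alpha\mathcal E\le2\alpha D+\alpha\mathcal E .
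\]
Here $\mathcal E=O(N\lambda D+\lambda^2/\eta)$ if $y\in\{m_s,m_*\}$. If $D\le\ell_0$ and $y$ belongs to a deterministic set $\cY\subset K$ of $e^{O(dN)}$ points, then $\mathcal E=O(\ell_0)$.
\end{lemma}

\begin{proof}
Omit the index $j$ and put $z'=z-\alpha u$. The Sherman--Morrison formula gives
\[
\xi=a\Big[(1+\eta)|z'|^2-|z|^2-\frac{\eta(1+\eta)(z'\cdot u)^2}{1+\eta|u|^2}\Big].
\]
Use $(z'\cdot u)^2\ge(z\cdot u)^2-2\alpha|u|^2|z\cdot u|$ and $1\ge(1+\eta|u|^2)^{-1}\ge1-\eta|u|^2$. We find
\begin{equation}\label{eq:xi}
\E_j\xi\le-2\alpha\,g\cdot z+\eta\,z^TGz+O\big(d(\alpha+\eta|z|)^2\big),
\qquad\text{and $\xi$ has size }O(\alpha|z|+\eta|z|^2+\alpha^2d).
\end{equation}
For $|z|\le R$, apply Lemma~\ref{l:geo}(b) to the points $z$ and $0$ of $K_j$. It bounds the conditional mean by $-(2-N\lambda)\alpha\,g\cdot z+O(N\lambda\alpha(1+\tau))$. The size is $O(\alpha R)$. The first inequality now follows from \eqref{eq:Bern}, because
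\[
R(\sqrt{nN}+N)=O(\lambda n+NR^2/\lambda)=O(\lambda D+\lambda^2/\eta),\qquad R(\sqrt{\ell_0dN}+dN)=O(\ell_0).
\]
The second follows from $g_j\cdot z_j\ge-\tau_j$.
\end{proof}

The noise in the mean can lower $\sigma_j$ by an amount of order $\alpha^2$ per step, which is too much to sum over a window. We avoid this sum by comparing the trajectory with its own earlier iterates, an idea from the last-iterate analysis of stochastic gradient descent \cite{SZ}.

\begin{proposition}\label{p:mono}
In every window $[s,t]$ we have $\sigma_t\ge\sigma_s-O(N^2\lambda)$. In particular, $w_j\ge1-O(N^2\lambda)\ge1/2$ throughout the window.
\end{proposition}

\begin{proof}
Let $h=c_2N\lambda$, with a large constant $c_2$ to be chosen. Suppose that some window satisfies $\sigma_t<\sigma_s-(N+2)h$, and choose one with $t$ minimal. Then $w_j\ge1/2$ for $j<t$, for any starting time in $[s,t)$.

For $1\le i\le N+1$, let $s_i$ be the last time in $[s,t]$ with $\sigma_{s_i}\ge\sigma_s-ih$. By \eqref{eq:sigma}, $\sigma$ falls by at most $k\eta+O(\lambda^2)$ in $k$ steps. So we can choose quiet times $r_i\in(s_i,s_i+\lceil\lambda/\eta\rceil]$, and they satisfy
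\[
r_1<\dots<r_{N+1}\le t-\lambda/\eta,\qquad\sigma_{r_i}=\sigma_s-ih+O(\lambda),\qquad\rho_t\le\rho_{r_i}.
\]
Put $D_i=D(r_i,t)\ge\lambda/\eta$. On $[r_i,t]$, Lemma~\ref{l:yield} gives
\begin{equation}\label{eq:ri}
\sum\big(P_j-p_-+|g_j|^2\big)=O(N\lambda D_i),\qquad\sum\tau_j\ge cD_i .
\end{equation}

Fix $i\le N$, start at time $r_i$, and take $y=m_{r_i}$, so that $z_{r_i}=0$. By induction on $j$, \eqref{eq:Z} and Lemma~\ref{l:dist} give $|z_j|^2=O(\alpha\ell)<R^2$ for $r_i\le j<t$. The same two statements then give
\begin{equation}\label{eq:up}
\sum_{j=r_i}^{t-1}w_j\,g_j\cdot z_j\le O(N\lambda D_i).
\end{equation}

For a lower bound, put $x_j=\sigma_{r_i}-\sigma_j$. Then $-O(\lambda)\le x_j\le1$ on $[r_i,t)$, and $x_j\ge h/2$ on $[r_{i+1},t)$. Lemma~\ref{l:S} gives $e^{2x_j}\Sigma_j\preceq e^{O(\lambda)}\Sigma_{r_i}$. By \eqref{eq:quiet}, we may therefore use \eqref{eq:S} with $A=2(x_j-O(\lambda))I$. This yields
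\[
g_j\cdot z_j\ge(x_j-O(\lambda))\tau_j-O\big(P_j-p_-+|g_j|^2\big).
\]
Multiply by $w_j\in[1/2,1]$, sum, and use \eqref{eq:ri} and \eqref{eq:up}. We get $hD_{i+1}=O(N\lambda D_i)$, with a constant independent of $c_2$. For $c_2$ large, $D_{i+1}\le D_i/3$. Hence $1\le D_{N+1}\le3^{-N}\ell<1$, a contradiction.
\end{proof}

\subsection{The shape}

\begin{proposition}\label{p:round}
We have $|\rho_t|\le N$ for all $t$. For $t\ge2N\ell_0$, the diameter of $K_t$ is $O(N^3d)$.
\end{proposition}

\begin{proof}
Let $\cN\subset K$ be a $(p/2)$-net of $K$ that contains $0$ and has at most $(1+4\kappa/p)^d$ points. Since $K\supset b_0+p\bB$, comparison of support functions gives $\conv\cN\supset(K+b_0)/2$. Put $J=\lceil\log_2\kappa\rceil<N$ and $\cY=\bigcup_{i=0}^J2^{-i}\cN\subset K$.

Cut time into consecutive \emph{blocks}, each as long as possible subject to $D\le\ell_0$. A block has at most $\ell_0$ steps, and every block but the last has $D\ge\ell_0/2$. Let $U=O(\alpha\ell_0)$, with $U\ge1$, bound the quantity $2\alpha D+\alpha\mathcal E$ of Lemma~\ref{l:dist} for blocks and points of $\cY$.

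Call $y\in\cY$ \emph{near} in the block $[s,t]$ if $|z_s(y)|^2\le36U$. For a near point, \eqref{eq:Z}, Lemma~\ref{l:dist} and Proposition~\ref{p:mono} give, by induction on $j$,
\[
|z_j|^2\le74U<R^2/4\qquad\text{for }s\le j\le t .
\]

The points of $2^{-J}\cN$ are near in the first block. Suppose they are near in a block $[s,t]$. Their convex hull contains a ball of radius $p/(4\kappa)$, so comparison of volumes gives $Re^{\rho_j}\ge p/(4\kappa)$ on this block. Also $K_j$ contains a ball of radius $p/2$, so $e^{\rho_j}\le2\kappa/p$. Thus $|\rho_j|\le N$. Unless the block is the last one, \eqref{eq:tau} and \eqref{eq:sigma} now give
\begin{equation}\label{eq:grow}
\sigma_t-\sigma_s\ge cN^2-O(N)\ge N .
\end{equation}
By the second bound in \eqref{eq:Z}, every near point then has $|z_t|^2\le4U$, and so remains near in the next block. Moreover, $z_t(2y)=2z_t(y)-z_t(0)$. Hence, if $y$ is near and $2y\in\cY$, then $2y$ is near in the next block. By induction, $|\rho_j|\le N$ at all times, and after $J$ blocks all points of $\cN$ are near forever.

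To sharpen the resulting bound on the diameter, we use differences, which the update of the mean does not affect. Let $y,y'\in\cN$, put $v_j=z_j(y)-z_j(y')$, and let $[s,t]$ be a block after the first $J$. Set $\Delta=\max_{s\le j\le t}|v_j|\le R$. Relations \eqref{eq:Z} and \eqref{eq:xi} hold with $v_j$ in place of $z_j$ and $0$ in place of $\alpha$. Denote the corresponding increments by $\xi_j'$.

Applied to $y$ and $y'$ themselves, \eqref{eq:Z} and Lemma~\ref{l:dist} give
\[
\sum w_j\big(2\tau_j+g_j\cdot z_j(y)+g_j\cdot z_j(y')\big)=O(\ell_0),
\]
and every summand is nonnegative. By Lemma~\ref{l:geo}(b) and \eqref{eq:Bern}, the sum of $w_j\xi'_j$ over any subinterval of the block is therefore at most
\[
O\Big(\eta N\Delta\ell_0+\eta^2dR^2\ell_0+\eta R^2\big(\sqrt{\ell_0dN}+dN\big)\Big)=O(N^3d\,\Delta+N^2d^2).
\]
The first bound in \eqref{eq:Z} gives $\Delta=O(|v_s|+N^3d)$. Except in the last block, the second bound and \eqref{eq:grow} then give $|v_t|\le|v_s|/3+O(N^3d)$. After $N$ further blocks, $|v_j|=O(N^3d)$ at all times. Since $\conv\cN\supset(K+b_0)/2$, the proposition follows.
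\end{proof}

This proves (ii) of Theorem~\ref{th:main}, the inner ball being given by Lemma~\ref{l:geo}(a).

For (iii), apply Lemma~\ref{l:geo}(b) at the optimum, where $g=0$ and $G=(\tau_*/d)I$ with $\tau_*\ge c$. It shows that $\Sigma_*^{-1/2}K$ has diameter $O(Nd)$. Next, if $X\sim\gamma_{z,M}$ lies in $r\bB$ with probability at least $p/2$, then
\[
\frac p{2e}\le\E e^{-|X|^2/r^2}\le\det(I+2M/r^2)^{-1/2}\le(1+2\tr M/r^2)^{-1/2},
\]
so $\tr M=O(r^2)$. Suppose now that $(y,\Gamma)$ is safe and that $\Gamma^{-1/2}K$ has diameter $O(N^3d)$. Applying the last bound in the coordinates of each of the two Gaussians, we find that $M_j=\Sigma_j^{-1/2}\Gamma\Sigma_j^{-1/2}$ satisfies
\begin{equation}\label{eq:trace}
\tr M_j+\tr M_j^{-1}=O(N^6d^2)\qquad\text{for }j\ge2N\ell_0 .
\end{equation}
The case $\Gamma=\Sigma_*$ gives (iii).

\subsection{The entropy}

\begin{lemma}\label{l:regret}
Let $[s,t]$ be a window with $s\ge2N\ell_0$. Let $(y,\Gamma)$ be either the optimum or, if $s$ is quiet, the pair \eqref{eq:quiet} at time $s$. Suppose that $x_j=\min\{\rho(\Gamma)-\rho_j,1\}\ge-1$ on $[s,t]$. Then
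\[
\sum x_j\tau_j\le\frac{\Phi_s}{2\eta}+O\Big(\frac{(\rho_t-\rho_s)_+}\eta+N^2\lambda\ell\Big),
\]
where $\Phi_s=O(N^2d)$ in the first case and $\Phi_s=0$ in the second.
\end{lemma}

\begin{proof}
The matrix $W_j=e^{2(\rho(\Gamma)-\rho_j)}M_j^{-1}$ has determinant one. By \eqref{eq:trace}, its spectrum lies in $[e^{-N},e^N]$, and $\tr W_j^{-1}=O(N^6d^2)$. To control the last term of \eqref{eq:S}, we cut off the large eigenvalues of $M_j$. Put
\[
\nu=\lambda^2/d,\qquad F_j=-\log(W_j+\nu I),\qquad A_j=2x_jI+F_j .
\]
Then $e^{A_j}\preceq M_j$, $\|F_j\|=O(N)$ and $\|e^{A_j}-I-A_j\|=O(d/\lambda^2)$. Also $\tr F_j\ge-\nu\tr W_j^{-1}\ge-O(\lambda d)$. We have
\[
\tfrac12\langle G_j,A_j\rangle=x_j\tau_j+\tfrac12\langle G_j^\circ,F_j\rangle+\frac{\tau_j}{2d}\tr F_j .
\]
Summing \eqref{eq:S} and using \eqref{eq:g} and \eqref{eq:excess}, we obtain
\begin{equation}\label{eq:sum}
\sum x_j\tau_j\le\sum g_j\cdot z_j-\frac12\sum\langle G_j^\circ,F_j\rangle+O\Big(\frac{(\rho_t-\rho_s)_+}\eta+N\lambda\ell\Big).
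\end{equation}

Consider the first sum on the right. Proposition~\ref{p:round} gives $|z_j|=O(N^3d)\le R$, and so $|z_s|^2/\alpha\le\lambda\ell$. By \eqref{eq:Z} and Lemma~\ref{l:dist}, $\sum w_j\,g_j\cdot z_j\le O(N\lambda\ell)$. Since $\tau_j+g_j\cdot z_j\ge0$ and $w_j\ge1-O(N^2\lambda)$,
\[
\sum(\tau_j+g_j\cdot z_j)\le\big(1+O(N^2\lambda)\big)\Big(\sum\tau_j+O(N\lambda\ell)\Big).
\]
Hence $\sum g_j\cdot z_j\le O(N^2\lambda\ell)$.

For the second sum, let
\[
\Phi_j=\tr\chi(W_j),\qquad\chi(\omega)=\int_1^\omega\log(q+\nu)\,\frac{dq}q .
\]
The function $q\mapsto\chi(e^q)$ is convex and vanishes at $0$, and $\det W_j=1$. So $\Phi_j\ge0$. Clearly $\Phi_s=O(N^2d)$, and $\Phi_s=0$ when $W_s=I$.

Omit the index $j$, and put $L=\log(1+\eta a|u|^2)$ and $Y=L(uu^T/|u|^2-I/d)$. Then $W_{j+1}$ is similar to $W(1)$, where $W(\theta)=e^{\theta Y/2}We^{\theta Y/2}$. We have
\[
\frac d{d\theta}\tr\chi(W(\theta))=\langle\log(W(\theta)+\nu I),Y\rangle=O\big((N+L)L\big).
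\]
As $L$ and $L^2$ are at most $\eta|u|^2$, the increment of $\Phi$ has size $O(N\eta d)$. In an eigenbasis of $W(\theta)$, with eigenvalues $\omega_k$, the second derivative is
\[
\sum_{k,l}\frac{\log(\omega_k+\nu)-\log(\omega_l+\nu)}{\omega_k-\omega_l}\,\frac{\omega_k+\omega_l}2\,Y_{kl}^2 ,
\]
where the divided difference is read as a derivative if $\omega_k=\omega_l$. The coefficient of $Y_{kl}^2$ lies between $0$ and $q\coth q\le1+q$, where $q=\frac12|\log(\omega_k/\omega_l)|$. So the second derivative is $O((N+L)L^2)$. Furthermore, $Y$ differs from $\eta a(uu^T-|u|^2I/d)$ by $O(\eta^2|u|^4)$ in trace norm. Therefore
\[
\E_j\Phi_{j+1}-\Phi_j=\eta\langle G_j^\circ,F_j\rangle+O(N\eta^2d^2).
\]
By \eqref{eq:Bern} and $\Phi_t\ge0$, we get $-\sum\langle G_j^\circ,F_j\rangle\le\Phi_s/\eta+O(\lambda\ell)$. Insert both bounds in \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
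Only (i) remains. Lemma~\ref{l:yield} gives the bound on the yield. Together with \eqref{eq:opt}, it also gives $\rho_j\le\rho_*+O(N\lambda)$ for all $j$.

Fix $t\ge N^{85}d^3=N\ell$, and let $[s,t]$ be the longest window ending at $t$. Then $s\ge2N\ell_0$ and $D\ge\ell/2$. By \eqref{eq:tau} and $|\rho_j|\le N$, we have $\sum\tau_j\ge c\ell$. Lemma~\ref{l:regret}, applied to the optimum, gives $\sum x_j\tau_j\le O(\ell/N^2)$. Hence $\rho_j\ge\rho_*-O(N^{-2})$ for some $j\in[s,t)$.

Suppose that $\rho_t<\rho_*-1/N$. Let $s'$ and $s''$ be the last times in $[s,t]$ at which $\rho_j\ge\rho_*-1/(4N)$ and $\rho_j\ge\rho_*-3/(4N)$, respectively. As $\rho_j$ moves by at most $\eta$ per step, there is a quiet time $r\in(s',s'+\lceil\lambda/\eta\rceil]$, and $r<s''$.

Apply Lemma~\ref{l:regret} on $[r,t]$ to the pair \eqref{eq:quiet}, for which $\rho(\Gamma)=\rho_*-1/(4N)+O(\lambda)$. We have $x_j\ge-O(\lambda)$ on $[r,t]$, $x_j\ge1/(4N)$ on $[s'',t]$, and $\rho_t\le\rho_r$. Thus
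\[
\frac\eta{2d}\sum_{j=s''}^{t-1}\tau_j=O(N^3\lambda\ell\eta/d)=O(N^{-3}).
\]
On the other hand, \eqref{eq:sigma} and Proposition~\ref{p:mono} show that the left side is at least $\rho_{s''}-\rho_t-O(N^2\lambda)\ge1/(8N)$. This is a contradiction.
\end{proof}

\subsection{Tightness}

At the learning rates of Theorem~\ref{th:main}, the power $d^3$ cannot be lowered. Take $m_0=0$, $\Sigma_0=I$ and the box $K=[-ka,ka]\times[-a,a]^{d-1}$, with $a^2=d/(1-p)$ and $k=(N^4d)^2$. The hypotheses hold once $N$ exceeds a constant times $\log d$.

We have $\tau_j=\int\mathbf n\cdot x\,d\gamma_\partial$, where the integral is over the $2d$ facets of $K_j$. Facets whose hyperplanes are farther than $2\sqrt{\log d}$ from the origin contribute $O(1)$ in total. By Nazarov's theorem, an intersection of $2d$ half-spaces has Gaussian surface area $O(\sqrt{\log d})$ \cite{KOS}. Hence $\tau_j=O(\log d)$.

For $t\le d/(\eta\log d)$, the interval $[0,t]$ is therefore a window, and Lemma~\ref{l:S} gives $\Sigma_t\preceq O(e^{2\rho_t})I$. As $P_t\ge p/2$, we also have $e^{\rho_t}=O(\operatorname{vol}(K)^{1/d})=O(a\sqrt k)$. So $K_t$ has diameter at least $c\sqrt k=cN^4d$. For $N$ large, with probability at least $1-e^{-N}$, conclusion (ii) thus fails at every time up to $N^{80}d^3/\log d$.

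\end{document}
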